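# FALSE LIMITS OF A SELF-ADAPTIVE INERTIAL ALGORITHM FOR BILEVEL EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Ayuba, Mbah, Ogbuisi and Akuchu proposed an inertial extragradient algorithm for bilevel equilibrium problems, with a strong convergence theorem for inertial factors below $1/3$. We show that beyond an explicit threshold $\vartheta^*$, whose infimum over their parameter range is $1/3$, the algorithm can converge while ignoring the upper level. Let $\Gamma\subset\mathbb R^n$ be compact and convex of codimension at least two, and let $x^*\in\Gamma$. For each limiting inertial factor in $(\vartheta^*,1)$ we construct a single pseudomonotone Lipschitz-type bifunction with solution set $\Gamma$ and the following property. For every admissible upper level whose solution is not $x^*$, and for all admissible weights that are small and slowly varying, every run converges and almost every run converges to $x^*$. For closed convex $\Gamma$ of codimension at least two, under the same restrictions on the parameters, we characterize the possible false limits by the recession cone of $\Gamma$.

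**Keywords.** Bilevel equilibrium problem; Inertial extrapolation; Extragradient method; Counterexample; Recession cone.

## 1. INTRODUCTION

Consider a closed convex set $C$ in a real Hilbert space $H$, and bifunctions $f_1,f_2:H\times H\to\mathbb R$ that vanish on the diagonal. The lower-level solution set is
$$\Gamma=\{x\in C: f_2(x,y)\ge0\ \ \forall y\in C\},$$
and the bilevel equilibrium problem (BEP) asks for
$$\bar x\in\Gamma\quad\text{with}\quad f_1(\bar x,y)\ge0\ \ \forall y\in\Gamma. \tag{1.1}$$
In the setting studied here, $f_2$ is pseudomonotone and the diagonal subdifferential $Gx=\partial_2f_1(x,x)$ is a strongly monotone Lipschitz map.

Yuying et al. [14] solved (1.1) by following each extragradient step with a vanishing step along $-G$. Jolaoso et al. [9] added inertia, with an on-line rule that makes the inertial term negligible compared with the upper-level step. For bilevel variational inequalities, Alves, Chen and Fukuda [2] control the inertial term by a summability condition.

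Inertia that is not negligible is usually kept below the bound $1/3$ of Alvarez and Attouch [1]. See Maingé [11] and Shehu et al. [13] for regularized iterations, and Balhag, Mazgouri and Théra [5] for a bilevel proximal method. In this line, Ayuba et al. [4] introduced the following method.

**Algorithm 1.1** ([4, Algorithm 3.1]). Fix $\mu\in(0,1)$, $\tau\in(0,1]$, $\gamma,\lambda_1>0$, a summable sequence $\psi_k\ge0$, and $x_0,x_1\in H$. For $k\ge1$ compute
$$\begin{aligned}
u_k&=\sigma_kx_0+(1-\sigma_k)x_k+\vartheta_k(x_k-x_{k-1}),\\
y_k&=\operatorname*{argmin}_{y\in C}\{\lambda_kf_2(u_k,y)+\tfrac12\|y-u_k\|^2\},\\
z_k&=\operatorname*{argmin}_{y\in C}\{\lambda_kf_2(y_k,y)+\tfrac12\|y-u_k\|^2\},\\
x_{k+1}&=(1-\tau)u_k+\tau(z_k-\gamma\alpha_kGz_k).
\end{aligned}$$
With $\chi_k=f_2(u_k,z_k)-f_2(u_k,y_k)-f_2(y_k,z_k)$, set
$$\lambda_{k+1}=\min\Big\{\frac{\mu(\|u_k-y_k\|^2+\|z_k-y_k\|^2)}{2\chi_k},\ \lambda_k+\psi_k\Big\},$$
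where the quotient is read as $+\infty$ if $\chi_k\le0$.

Theorem 3.6 of [4] asserts that $x_k\to\bar x$ when $\tau\le1/2$ and $\vartheta_k\uparrow\vartheta<1/3$, under suitable conditions on the weights.

For a single-level problem, exceeding such a bound risks only divergence, because the limit of a convergent run is always a solution. One might therefore hope that the result of [4] extends to larger inertia, at least for runs that converge, or for generic starting points. We show that neither extension holds.

Put
$$\kappa_\mu=\sqrt{\frac{\mu}{2-\mu}},\qquad \rho=\frac{2}{\tau(1+\kappa_\mu)}-1,\qquad \vartheta^*=\frac{2\rho}{2\rho+1+\sqrt{8\rho+1}}.$$
For $\vartheta\in[0,1)$ we have
$$\vartheta>\vartheta^*\iff\vartheta(1+\vartheta)>\rho(1-\vartheta)^2\iff\tau(1+\kappa_\mu)(1-\vartheta+2\vartheta^2)>2(1-\vartheta)^2. \tag{1.2}$$
We call a limit $x^*\ne\bar x$ of $\{x_k\}$ a *false limit*. The relevant condition on $x^*$ is
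$$\langle Gx^*,d\rangle\ge0\quad\text{for all $d$ in the recession cone $\Gamma_\infty$ of $\Gamma$.} \tag{1.3}$$
Under Conditions A and B of Section 3, our contributions are as follows.

- A false limit lies in $\Gamma$, satisfies (1.3), and can occur only if $\vartheta>\vartheta^*$ (Theorem 3.2).
- If $\Gamma\subset\mathbb R^n$ has codimension at least two, these conditions are sufficient. For a suitable lower level with solution set $\Gamma$, the point $x^*$ then attracts almost every run (Theorem 3.11).
- If $\Gamma$ is also compact, one lower level does this simultaneously for all upper levels with $\bar x\ne x^*$.

The form of the curve (1.2) is known from sufficient conditions for single-level methods; see Attouch and Cabot [3] and Boţ, Sedlmayer and Vuong [7, (21)]. Our proof of Theorem 3.2(ii) uses their energy estimate.

In our construction, inertia sustains an oscillation around $\Gamma$, and the oscillation causes a drift along $\Gamma$. A related mechanism is known for gradient descent at the edge of stability [8]. Here the oscillation dies out, but so slowly that the drift still overrides the upper level. We know of no published example of this behaviour for bilevel problems.

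## 2. PRELIMINARIES

We write $t^+=\max\{t,0\}$.

**Lemma 2.1** ([6, Chapter 12]). *If $\Psi$ is proper, convex and lower semicontinuous, then $\Phi(x)=\min_{x'}\{\Psi(x')+\frac12\|x-x'\|^2\}$ is convex and differentiable, and $\nabla\Phi=I-\operatorname{prox}_\Psi$ is nonexpansive.*

**Lemma 2.2.** *Let $\vartheta\in[0,1)$, $M\ge1$ and $M'=4M/(1-\vartheta)$, and let $\omega>0$ be small enough in terms of $\vartheta$ and $M$. Suppose that $a_k\ge0$, $b_k\ge\alpha_k>0$, $\alpha_{k+1}/\alpha_k\to1$, and that for large $k$*
$$a_{k+1}\le(\vartheta+M\omega)a_k+Mb_k,\qquad b_{k+1}\ge b_k-M\omega(a_k+b_k).$$
*Then $a_k\le(M'+1)b_k$ for large $k$.*

*Proof.* For small $\omega$ the hypotheses give $a_{k+1}-M'b_{k+1}\le\frac{1+\vartheta}2(a_k-M'b_k)$. Thus $(a_k-M'b_k)^+$ decays geometrically, so it is $o(\alpha_k)$. $\square$

**Lemma 2.3.** *Let $a_k\ge0$, $\alpha_k>0$ and $\sum\alpha_k=\infty$. Suppose that $\liminf a_{k+1}=0$ along every subsequence on which $\liminf(a_{k+1}-a_k)/\alpha_k\ge0$. Then $a_k\to0$.*

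*Proof.* Given $\delta>0$, the hypothesis yields $c>0$ with $a_{k+1}\le\max\{\delta,a_k-c\alpha_k\}$ for large $k$. Hence $a_k\le\delta$ eventually. $\square$

## 3. MAIN RESULTS

We keep the assumptions of [4] on the data.

**Conditions A.**

- $f_1$ and $f_2$ are weakly upper semicontinuous in the first variable. In the second they are convex, weakly lower semicontinuous and subdifferentiable.
- $f_1$ is $\beta$-strongly monotone, and $Gx=\partial_2f_1(x,x)$ is single-valued and $L$-Lipschitz.
- $\Gamma\ne\emptyset$, and $f_2(x,q)\le0$ for $x\in C$ and $q\in\Gamma$.
- $f_2$ is jointly weakly continuous, and there are $L_1,L_2>0$ such that $f_2(x,z)-f_2(x,y)-f_2(y,z)\le L_1\|x-y\|^2+L_2\|y-z\|^2$ on $H$.

Then $\Gamma$ is closed and convex, $G$ is $\beta$-strongly monotone, and $\bar x$ is the unique solution of the variational inequality for $G$ on $\Gamma$. Consequently,
$$\langle Gq,q-\bar x\rangle\ge\beta\|q-\bar x\|^2\qquad(q\in\Gamma). \tag{3.1}$$

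**Conditions B.**

- (B1) $\{\alpha_k\}\subset(0,1)$ is non-increasing, $\alpha_k\to0$ and $\sum\alpha_k=\infty$.
- (B2) $\{\vartheta_k\}$ is nonnegative and non-decreasing, with limit $\vartheta<1$.
- (B3) $\sigma_k\in[0,1)$ and $\sigma_k/\alpha_k\to0$.
- (B4) $\alpha_{k+1}/\alpha_k\to1$, and $\sigma_k+\tau\gamma L\alpha_k\le(1-\vartheta)^2/4$ for all $k$.

Condition (B4) is needed only for the construction. Its second part holds automatically for large $k$ and is used only in Lemma 3.10.

**Lemma 3.1.** *Under Conditions A there are $\kappa_k\in(0,1)$ with $\sum|\kappa_k-\kappa_\mu|<\infty$ such that, for large $k$ and all $q\in\Gamma$,*
$$\|z_k-y_k\|\le\kappa_k\|u_k-y_k\|,\qquad\langle u_k-z_k,u_k-q\rangle\ge\frac{\|u_k-z_k\|^2}{1+\kappa_k}.$$

*Proof.* The sequence $\lambda_k$ has a positive limit ([4, Lemma 3.2], after [10]). It has finite total variation because $\lambda_{k+1}-\lambda_k\le\psi_k$. For large $k$ put $\mu_k=\mu\lambda_k/\lambda_{k+1}<1$ and $\kappa_k=\sqrt{\mu_k/(2-\mu_k)}$. Then $\sum|\kappa_k-\kappa_\mu|<\infty$.

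Let $a=\|u_k-y_k\|$ and $b=\|z_k-y_k\|$. The step-size rule gives $2\lambda_k\chi_k\le\mu_k(a^2+b^2)$. The two optimality conditions give
$$\begin{aligned}
\lambda_k(f_2(u_k,z_k)-f_2(u_k,y_k))&\ge\langle u_k-y_k,z_k-y_k\rangle,\\
\lambda_k(f_2(y_k,q)-f_2(y_k,z_k))&\ge\langle u_k-z_k,q-z_k\rangle\qquad(q\in C).
\end{aligned} \tag{3.2}$$
Adding them with $q=y_k$ gives $\lambda_k\chi_k\ge b^2$, so $b\le\kappa_ka$. Adding them with $q\in\Gamma$ gives
$$2\langle u_k-z_k,u_k-q\rangle\ge\|u_k-z_k\|^2+(1-\mu_k)(a^2+b^2).$$
To finish, note that $1-\mu_k=\frac{1-\kappa_k^2}{1+\kappa_k^2}$, and that $b\le\kappa_ka$ implies $\|u_k-z_k\|^2\le(a+b)^2\le\frac{(1+\kappa_k)^2}{1+\kappa_k^2}(a^2+b^2)$. $\square$

**Theorem 3.2.** *Assume Conditions A and (B1)–(B3), and suppose that $x_k\to x^*$. Then:*

1. *$x^*\in\Gamma$, and (1.3) holds;*
2. *$x^*=\bar x$ if $\vartheta\le\vartheta^*$;*
3. *$x^*=\bar x$ if $\Gamma$ has nonempty interior.*

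*Proof.* (i) Put $v_k=x_k-x_{k-1}$ and $\delta_k=\tau(u_k-z_k)$. We have $u_k\to x^*$, and $\{z_k\}$ is bounded by Lemma 3.1. The update then gives $\delta_k\to0$, so $z_k\to x^*$. Lemma 3.1 gives $y_k\to x^*$, and passing to the limit in (3.2) shows that $x^*\in\Gamma$. Moreover,
$$v_{k+1}-\vartheta_kv_k=-\delta_k-\tau\gamma\alpha_kGx^*+o(\alpha_k).$$
By Abel summation, the left side has bounded partial sums. With $\Sigma_j=\sum_{k\le j}\alpha_k$, it follows that
$$\Sigma_j^{-1}\sum_{k\le j}\delta_k\to-\tau\gamma Gx^*. \tag{3.3}$$
For large $k$ we have $\langle\delta_k,u_k-q\rangle\ge0$ for all $q\in\Gamma$, and hence $\langle\delta_k,d\rangle\le0$ for $d\in\Gamma_\infty$. Thus (3.3) implies (1.3).

(ii) Put $a_k=\|x_k-\bar x\|^2$. By Lemma 3.1 and (3.1), up to a summable error and an error $o(\alpha_k)$,
$$a_{k+1}\le a_k+\vartheta_k(a_k-a_{k-1})+\vartheta_k(1+\vartheta_k)\|v_k\|^2-\rho\|v_{k+1}-\vartheta_kv_k\|^2-2\tau\gamma\beta\alpha_k\|x^*-\bar x\|^2.$$
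Insert $\|v_{k+1}-\vartheta_kv_k\|^2\ge(1-\vartheta_{k+1})\|v_{k+1}\|^2-\vartheta_k(1-\vartheta_k)\|v_k\|^2$ and sum. This gives
$$2\tau\gamma\beta\|x^*-\bar x\|^2\,\Sigma_j\le\big[\vartheta(1+\vartheta)-\rho(1-\vartheta)^2\big]\sum_{k\le j}\|v_k\|^2+o(\Sigma_j),$$
and (ii) follows from (1.2).

(iii) Suppose that $\Gamma$ contains the ball with centre $q$ and radius $2r$. Then $\langle\delta_k,x^*-q\rangle\ge r\|\delta_k\|$ for large $k$, so $\sum_{k\le j}\|\delta_k\|=O(\Sigma_j)$ by (3.3). Summing the inequalities $\langle\delta_k,x^*-\bar x\rangle\ge-\|\delta_k\|\|u_k-x^*\|$ now gives $\langle Gx^*,x^*-\bar x\rangle\le0$. Apply (3.1). $\square$

We turn to the converse. From here on, $H=C=\mathbb R^n$, $\vartheta\in(\vartheta^*,1)$, $\Gamma$ is a prescribed closed convex set with $\dim\Gamma\le n-2$, and $x^*\in\Gamma$. The algorithm commutes with translations, so we take $x^*=0$.

**Construction 3.3.** Choose a subspace $E\supset\Gamma$ of dimension $n-2$ and identify $E^\perp$ with $\mathbb C$. Let $P$ and $Q$ be the orthogonal projections onto $E^\perp$ and $E$. We treat two cases together.

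*Case 1: $\Gamma$ is compact.* Choose $R>\max_{q\in\Gamma}\|q\|$, and put $g(q)=\|q\|^2/R^2$ and $\varepsilon=1/14$.

*Case 2: $f_1$ is given and satisfies (1.3).* Put $g(q)=\inf\{t>0:q\in t\Gamma\}$ and $\varepsilon=\beta/(14L)\le1/14$.

In both cases $g:\Gamma\to[0,1]$ is convex and lower semicontinuous, and its zero set is $\Gamma_\infty$ (see [12, Corollary 9.7.1] for Case 2). Define
$$\Phi(x)=\min_{q\in\Gamma}\Big\{\frac{|Px|^2}{2(3-g(q))}+\frac12\|Qx-q\|^2\Big\}.$$
Let $\pi x$ be the minimizer, and put
$$Nx=Qx-\pi x,\qquad c(x)=1+\frac1{3-g(\pi x)}\in\Big[\frac43,\frac32\Big].$$

By (1.2) we can choose $\kappa\in[0,\kappa_\mu)$ such that
$$A:=\frac{\tau(1+\kappa)(1-\vartheta+2\vartheta^2)}{2(1-\vartheta)^2}-1>0.$$
Since $\kappa<\kappa_\mu$, we can then choose $b\in(\kappa,1)$ with $2\kappa^2<b\mu(1+\kappa^2)$. Put
$$\bar\tau=\frac\tau{1-\vartheta},\qquad B=(1+\kappa)\bar\tau,\qquad\lambda=\lambda_1+\sum_k\psi_k.$$

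Let $h>0$ be small and put $\omega=h^7$. For $x\ne0$, let $m(x)$ be the continuous function of $|Px|/\|x\|$ that equals $1$ on $[0,2\varepsilon]$, equals $h^3$ on $[3\varepsilon,1]$, and is affine in between. Set $m(0)=1$. Finally, define
$$F_0x=(i+h^2\omega c(x))Px+h^2\omega Nx,\qquad Fx=\omega\,m(x)F_0x,$$
$$f_2(x,y)=\frac1\lambda\max\big\{(1+\kappa)\langle Fx,y-x\rangle,\ \langle Fx,y-x\rangle-\kappa b\|Fx\|^2\big\}.$$

The field $F$ is mainly a rotation around $E$. Inertia will amplify this rotation where $m=1$, while it is damped where $m=h^3$. The amplitude therefore stays proportional to the distance from $x^*$, and the term $N$ turns this amplitude into a drift that decreases $g$.

**Conventions.** Constants in $O(\cdot)$ depend only on $\Gamma,\vartheta,\tau,\mu,\kappa,b,\lambda_1,\lambda$ and, in Case 2, on $f_1$. The number $h$ is fixed and small in terms of these data. By contrast, the letter $M$, the terms $o(\cdot)$ as $k\to\infty$, and the meaning of "large $k$" may depend on everything, including $h$, $f_1$ and the run.

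**Lemma 3.4.** *The map $N$ is nonexpansive and $\|Nx\|\le\|Qx\|$. The map $F_0$ is monotone with zero set $\Gamma$, and $F_0-iP$ is $2h^2\omega$-Lipschitz. For $q\in\Gamma$,*
$$\langle Nx,Qx\rangle\ge\tfrac12\|Nx\|^2+\tfrac1{18}|Px|^2g(\pi x),\qquad\langle Nx,Qx-q\rangle\ge\tfrac12\|Nx\|^2-\tfrac1{12}|Px|^2. \tag{3.4}$$
*If $Qx=Qx'$ and $|Px|\le2|Px'|$, then $\|Nx\|\le4\|Nx'\|$.*

*Proof.* Let $\Psi(x)=|Px|^2/(2(2-g(Qx)))$ if $Qx\in\Gamma$, and $\Psi(x)=+\infty$ otherwise. This function is lower semicontinuous. It is convex because $|w|^2/t$ is jointly convex and decreasing in $t>0$. Its envelope in Lemma 2.1 is $\Phi$, and $\nabla\Phi(x)=(c(x)-1)Px+Nx$. Hence $F_0=iP+h^2\omega(P+\nabla\Phi)$. Together with $N(Px)=0$, this gives the first assertions.

Convexity of $\Phi$ gives
$$\langle Nx,Qx-q\rangle\ge\Phi(x)-\Phi(Px+q)\ge\frac12\|Nx\|^2+\frac{|Px|^2}2\Big(\frac1{3-g(\pi x)}-\frac1{3-g(q)}\Big),$$
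which implies (3.4).

For the last assertion, if $Px=0$ then $\|Nx\|=\operatorname{dist}(Qx,\Gamma)\le\|Nx'\|$. Otherwise put $t=|Px|^2$ and $t'=|Px'|^2$. The vectors $Nx/t$ and $Nx'/t'$ are subgradients, at $\pi x$ and $\pi x'$, of the convex function $1/(2(3-g))$ extended by $+\infty$ outside $\Gamma$. Monotonicity and the Cauchy–Schwarz inequality give
$$(\|Nx\|-\|Nx'\|)(\|Nx\|/t-\|Nx'\|/t')\le0.$$
Thus $\|Nx\|\le\max\{1,t/t'\}\|Nx'\|$. $\square$

**Lemma 3.5.** *The bifunction $f_2$ is pseudomonotone on $\mathbb R^n$, satisfies Conditions A, and has solution set $\Gamma$. In every run, for all $k$,*
$$y_k=u_k-\theta_kFu_k,\qquad z_k=u_k-\theta_k'Fy_k, \tag{3.5}$$
*where $\theta_k,\theta'_k\in(0,2)$ do not depend on the run, $\theta_k\to1$ and $\theta_k'\to1+\kappa$.*

*Proof.* The function $m$ is homogeneous of degree zero and $O(1)$-Lipschitz on the unit sphere. Therefore
$$|m(x)-m(x')|\,\|x\|=O(\|x-x'\|), \tag{3.6}$$
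and $F$ is $O(\omega)$-Lipschitz.

The numbers $f_2(x,y)$ and $\langle F_0x,y-x\rangle$ have the same sign. This proves pseudomonotonicity and identifies the solution set. Continuity and convexity in $y$ are clear. We can write $\lambda f_2(x,y)=(1+\kappa)\langle Fx,y-x\rangle+U(x,y)$, where
$$0\le U(x,y)=\kappa\big(\langle Fx,x-y\rangle-b\|Fx\|^2\big)^+\le\frac\kappa{4b}\|x-y\|^2.$$
The Lipschitz-type inequality follows.

We prove by induction that $\lambda_k=\lambda_1+\sum_{j<k}\psi_j$, and obtain (3.5) along the way. Omit the index $k$. Let $\ell=\lambda_k/\lambda\in[\lambda_1/\lambda,1]$ and $\theta'=(1+\kappa)\ell$, and let $\theta$ be the median of $\ell,b,\theta'$.

At the point $u-tFu$, the subdifferential of $\lambda_kf_2(u,\cdot)$ is $\{\theta'Fu\}$ if $t<b$, is $[\ell,\theta']Fu$ if $t=b$, and is $\{\ell Fu\}$ if $t>b$. Hence $y=u-\theta Fu$. If $Fu=0$, then $y=z=u$ and $\chi=0$, and there is nothing more to prove.

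Otherwise, $Fy=Fu+O(\omega\|Fu\|)$. Put $\eta=\theta'-\theta\in[0,\kappa\ell]$. The point $z=u-\theta'Fy$ satisfies $y-z=\eta Fu+O(\omega\|Fu\|)$. Since $\eta\le\kappa<b$, the function $U(y,\cdot)$ vanishes near $z$, so $z$ is the second minimizer. Consequently,
$$\lambda\chi\le(\kappa\eta+O(\omega))\|Fu\|^2,\qquad\|u-y\|^2+\|z-y\|^2=(\theta^2+\eta^2+O(\omega))\|Fu\|^2.$$
If $\eta>0$, then $\theta\ge b$ and $\eta\le\kappa\theta$. So in all cases
$$\kappa\eta\le\frac\kappa b\,\theta\eta\le\frac{\kappa^2}{b(1+\kappa^2)}(\theta^2+\eta^2).$$
By the choice of $b$, and because $\theta\ge\lambda_1/\lambda$, the quotient in the step-size rule is at least $\lambda$. Thus $\lambda_{k+1}=\lambda_k+\psi_k$. $\square$

Now fix a run under Conditions A and B, with $\bar x\ne0$. The iteration involves only the product $\gamma\alpha_kG$. After rescaling $\alpha_k$ and $G$, we may assume that $\gamma=1$ and $L+\|G0\|=1$; the bound $\alpha_k<1$ will not be used. By (3.5), the velocities $v_k=x_k-x_{k-1}$ satisfy
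$$v_{k+1}=\vartheta_kv_k-d_k,\qquad d_k=\tau\theta_k'Fy_k+\tau\alpha_kGz_k+\sigma_k(x_k-x_0).$$
Following [3], put $t_k=\sum_{j\ge k}\vartheta_k\cdots\vartheta_j$. Then $t_k=\vartheta_k(1+t_{k+1})$ and $t_k\to\vartheta/(1-\vartheta)$. The points $p_k=x_k+t_kv_k$ obey
$$p_{k+1}=p_k-(1+t_{k+1})d_k.$$
We use the notation
$$\xi_k=Pp_k,\quad r_k=|\xi_k|,\quad s_k=Qp_k,\quad m_k=m(p_k),\quad N_k=Ny_k,\quad\hat\alpha_k=\alpha_k(1+\|p_k\|),$$
$$\phi_k=(1+t_{k+1})\tau\theta_k'\omega\,m(y_k),\qquad\nu_k=h^2\omega\phi_k.$$
Note that $\inf\nu_k>0$ and $\nu_k=O(\omega^2)$. All estimates in Lemmas 3.6–3.9 are for large $k$.

**Lemma 3.6.** *For $x\in\{x_k,u_k,y_k,z_k,p_{k+1}\}$,*
$$\|x-p_k\|+\|v_k\|+\|v_{k+1}\|=O(\omega\|p_k\|+\alpha_k),\qquad|Px-\xi_k|+|Pv_k|=O(\omega r_k+\hat\alpha_k). \tag{3.7}$$
*Moreover,*
$$s_{k+1}=s_k-\nu_kN_k-\bar\tau\alpha_kQGz_k+o(\hat\alpha_k), \tag{3.8}$$
$$\|s_{k+1}-s_k\|\le Bh^2\omega^2m_k\|s_k\|+O(\omega^3\|p_k\|+\hat\alpha_k), \tag{3.9}$$
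$$\xi_{k+1}=e^{-i\phi_k}\big[1+B\omega^2m_k(Am_k-h^2c(y_k))\big]\xi_k-\bar\tau\alpha_kPGp_k+O(\omega^3r_k+\omega\hat\alpha_k). \tag{3.10}$$

*Proof.* We have $\|d_k\|=O(\omega\|p_k\|+\omega\|v_k\|+\alpha_k)$. Lemma 2.2, with $a_k=\|v_k\|$ and $b_k=\omega\|p_k\|+\alpha_k$, gives the first half of (3.7). In particular, $\hat\alpha_{k+1}\ge(1-O(\omega))\hat\alpha_k$.

Since $|PFx|\le2\omega|Px|$, we also have $|Pd_k|=O(\omega r_k+\omega|Pv_k|+\hat\alpha_k)$. Lemma 2.2, with $a_k=|Pv_k|$ and $b_k=\omega r_k+\hat\alpha_k$, gives the second half of (3.7).

Equation (3.8) is the $E$-component of the recursion for $p_k$. By (3.6) and (3.7),
$$|\phi_k-B\omega m_k|\,t=O(\omega^2t+\omega\alpha_k)\qquad(0\le t\le\|p_k\|). \tag{3.11}$$
Together with $\|N_k\|\le\|Qy_k\|$, this gives (3.9).

In the same way, $m(x)Px=m_k\xi_k+O(\omega r_k+\hat\alpha_k)$ for the listed points $x$. Put $b_k=\omega^2r_k+\hat\alpha_k$. Then $PFu_k$ and $PFy_k$ both equal $i\omega m_k\xi_k+O(b_k)$, and
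$$Pd_k=i(1-\vartheta)B\omega m_k\xi_k+O(b_k).$$
Hence $a_k=|Pv_k+iB\omega m_k\xi_k|$ satisfies $a_{k+1}\le\vartheta a_k+O(b_k)$. Since $b_{k+1}\ge(1-O(\omega))b_k$, Lemma 2.2 gives $a_k=O(b_k)$.

Now $u_k=p_k-(t_k-\vartheta_k)v_k+o(\hat\alpha_k)$, with $t_k-\vartheta_k\to\vartheta^2/(1-\vartheta)$. Also $\vartheta^2B/(1-\vartheta)-1=A-B/2$. Therefore
$$Py_k=\big[1+i(A-\tfrac B2)\omega m_k\big]\xi_k+O(b_k).$$
Substitute this into
$$\xi_{k+1}=\xi_k-\phi_k(i+h^2\omega c(y_k))Py_k-\bar\tau\alpha_kPGp_k+O(\omega\hat\alpha_k).$$
Using $1-i\phi=e^{-i\phi}(1+\phi^2/2)+O(\phi^3)$ and (3.11), we obtain (3.10). $\square$

For $q\in\Gamma$ define
$$\mathcal E_k(q)=\|s_k-q\|^2+\|Qv_k\|^2,\qquad\Theta_k(q)=\langle N_k,Qy_k-q\rangle-\tfrac14\|N_k\|^2,$$
and put $\mathcal D_k=\frac{\nu_k}4\|N_k\|^2+\frac{1-\vartheta}2\|Qv_k\|^2$.

**Lemma 3.7.** *For each $q\in\Gamma$,*
$$\mathcal E_{k+1}(q)\le\mathcal E_k(q)-\mathcal D_k-2\nu_k\Theta_k(q)-2\bar\tau\alpha_k\langle Gz_k,s_k-q\rangle+o(\alpha_k)(1+\|p_k\|^2). \tag{3.12}$$
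*The run is bounded, and*
$$r_k\le5\varepsilon\|s_k\|+M\alpha_k. \tag{3.13}$$

*Proof.* Since $|Pu_k|\le2|Py_k|$, Lemma 3.4 gives
$$\|Nu_k\|\le\|N(Pu_k+Qy_k)\|+\|Qu_k-Qy_k\|\le4\|N_k\|+\omega^2\|Nu_k\|.$$
Thus $\|Nu_k\|=O(\|N_k\|)$, and so
$$\|s_k-Qy_k\|+\|s_k-Qz_k\|=O(\|Qv_k\|+\omega^2\|N_k\|+\hat\alpha_k). \tag{3.14}$$
By (3.14) and Young's inequality,
$$-2\nu_k\langle N_k,s_k-q\rangle\le-2\nu_k\Theta_k(q)-\tfrac13\nu_k\|N_k\|^2+O(\nu_k)(\|Qv_k\|^2+\hat\alpha_k^2).$$
We also have $\|Qv_{k+1}\|^2\le\vartheta\|Qv_k\|^2+\|Qd_k\|^2/(1-\vartheta)$ and $\|Qd_k\|=O(\nu_k\|N_k\|+\hat\alpha_k)$. Expanding $\|s_{k+1}-q\|^2$ by (3.8) now gives (3.12).

Put $a_k=r_k-5\varepsilon\|s_k\|$. If $r_k\le4\varepsilon\|s_k\|$, then $a_{k+1}\le O(\alpha_k)$ by (3.7). Otherwise $m_k=h^3$ and $\|p_k\|=O(r_k)$, so (3.10) and (3.9) give
$$r_{k+1}\le(1-\tfrac54Bh^5\omega^2)r_k+O(\hat\alpha_k),\qquad\|s_{k+1}\|\ge(1-Bh^5\omega^2)\|s_k\|-O(\omega^3r_k+\hat\alpha_k).$$
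In both situations, $a_{k+1}\le(1-Bh^5\omega^2)a_k^++O(\hat\alpha_k)$. Let $R_k=1+\max_{j\le k}\|p_j\|$. Since $R_k$ is non-decreasing and $\alpha_{k+1}/\alpha_k\to1$, we obtain $a_k\le M\alpha_kR_k$. It remains to show that $R_k$ is bounded.

Suppose that $R_k\to\infty$. The bound on $a_k$ gives $\max_{j\le k}\|s_j\|\ge R_k/2$. Hence there are arbitrarily large $k$ with
$$\mathcal E_{k+1}(0)>\max_{j\le k}\mathcal E_j(0)\ge R_k^2/4.$$
For these $k$, (3.7) gives $\|s_k\|\ge R_k/3$. It follows that $r_k\le6\varepsilon\|s_k\|$ and $\|z_k-s_k\|\le7\varepsilon\|s_k\|$.

In Case 1, $\|N_k\|\ge\|Qy_k\|-R\ge\|s_k\|/2$. In Case 2, the bound on $\|z_k-s_k\|$ and the choice of $\varepsilon$ give
$$\langle Gz_k,s_k\rangle\ge\langle G0,s_k\rangle+\tfrac\beta2\|s_k\|^2. \tag{3.15}$$
Since $\Theta_k(0)\ge0$ by (3.4), inequality (3.12) yields $\mathcal E_{k+1}(0)<\mathcal E_k(0)$ in either case. This is a contradiction. $\square$

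Boundedness and (3.14) have the following consequence.

**(S)** If $\mathcal D_k\to0$ along a subsequence, then along a further subsequence $s_k$, $Qz_k$ and $\pi y_k$ converge to a common point $s\in\Gamma$.

**Lemma 3.8.** *(a) If $r_k\ge\varepsilon\|s_k\|$ for all large $k$, then $x_k\to0$. (b) If $r_k/\alpha_k$ is bounded, then $x_k\to\bar x$.*

*Proof.* Take $q=0$ in (a) and $q=\bar x$ in (b). By (3.7) and (3.13), it suffices to prove that $\mathcal E_k(q)\to0$. By (3.4) and (3.7), $\Theta_k(q)\ge-o(\alpha_k)$ in both parts.

Consider a subsequence on which $\liminf(\mathcal E_{k+1}(q)-\mathcal E_k(q))/\alpha_k\ge0$. Along it, (3.12) gives
$$\mathcal D_k\to0,\qquad\Theta_k(q)\to0,\qquad\limsup\langle Gz_k,s_k-q\rangle\le0. \tag{3.16}$$
Pass to a further subsequence as in (S). Then $\limsup\mathcal E_{k+1}(q)\le\|s-q\|^2$. By Lemma 2.3, we need only show that $s=q$.

In (b) we have $z_k\to s$, so (3.16) and (3.1) give $s=\bar x$.

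In (a), suppose that $s\ne0$. Then $|Py_k|$ stays away from zero, so $g(\pi y_k)\to0$ by (3.4). Thus $g(s)=0$, that is, $s\in\Gamma_\infty$. This is impossible in Case 1. In Case 2, (3.7) and (3.13) give $\|z_k-s_k\|\le7\varepsilon\|s_k\|$, so (3.15) holds. By (1.3), $\liminf\langle Gz_k,s_k\rangle\ge\frac\beta2\|s\|^2$, which contradicts (3.16). $\square$

The next lemma shows that these two alternatives are exhaustive. The difficulty is to exclude runs that pass so close to $x^*$ that the oscillation is extinguished.

**Lemma 3.9.** *If $r_k/\alpha_k$ is unbounded, then $r_k\ge\varepsilon\|s_k\|$ for all large $k$.*

*Proof.* Put $K=1/(h\omega^2)$. If $r_k\le2\varepsilon\|s_k\|$, then $m_k=1$, and (3.10) gives
$$r_{k+1}\ge(1+\tfrac12AB\omega^2)r_k-O(\hat\alpha_k). \tag{3.17}$$
Recall that $\hat\alpha_k\le M\alpha_k$. Starting from an index at which $r_k/\alpha_k$ is large enough, $r_k$ therefore grows geometrically as long as $r_k<\varepsilon\|s_k\|$. Since the run is bounded, there are arbitrarily large $k$ with
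$$r_k\ge\max\{\varepsilon\|s_k\|,\ 3K\alpha_k\}. \tag{3.18}$$

We next claim that
$$r_k\ge\max\{\varepsilon\|s_k\|,\ K\alpha_k/2\}\quad\Longrightarrow\quad r_{k+1}\ge\varepsilon\|s_{k+1}\|. \tag{3.19}$$
Under this hypothesis, $\|p_k\|=O(r_k)$ and $\hat\alpha_k=O(h\omega^2r_k)$. Hence (3.9) and (3.10) give
$$\|s_{k+1}-s_k\|=O(h\omega^2r_k),\qquad r_{k+1}=(1+O(\omega^2))r_k. \tag{3.20}$$
If $r_k>2\varepsilon\|s_k\|$, the claim follows at once. Otherwise (3.17) gives $r_{k+1}-r_k\ge\varepsilon\|s_{k+1}-s_k\|$, and the claim follows again.

**Case 1.** By (3.18) and (3.19), it suffices to prove that $\|s_k\|/\alpha_k\to\infty$. Put
$$V_k=\|\bar x\|^2-\mathcal E_k(\bar x)\le2R\|s_k\|.$$
We show that $V_k/\alpha_k\to\infty$.

Write $y=Qy_k$, $\pi=\pi y_k$, $\Lambda=|Py_k|^2/(R^2(3-g(\pi))^2)$ and $l_k=\Lambda/(1+\Lambda)$. The optimality condition for $\pi$ says that $w=y/(1+\Lambda)-\pi$ is an outer normal to $\Gamma$ at $\pi$. Since $0,\bar x\in\Gamma$, this gives $\langle w,y-\bar x\rangle\ge\|w\|^2$. Also $N_k=l_ky+w$, so $\frac14\|N_k\|^2\le\frac13l_k\|y\|^2+\|w\|^2$. Hence
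$$2\Theta_k(\bar x)\ge l_k\big(\tfrac13\|y\|^2+\|y-\bar x\|^2-\|\bar x\|^2\big).$$
By (3.7) and (3.13), both $\|y-s_k\|$ and $\|Qv_k\|$ are at most $O(\omega)\|s_k\|+M\alpha_k$. The last bracket is therefore at least
$$(\tfrac13-O(\omega))\|s_k\|^2-V_k-2R\|y-s_k\|-M\alpha_k^2.$$
Now use $2Rl_k\|y-s_k\|\le\omega R^2l_k^2+\|y-s_k\|^2/\omega$. For the first term, $R^2l_k\le|Py_k|^2\le O(\|s_k\|^2)+M\alpha_k^2$. For the second, (3.14) gives $\nu_k\|y-s_k\|^2/\omega\le\frac12\mathcal D_k+o(\alpha_k)$. Thus (3.12) becomes
$$V_{k+1}\ge V_k+\tfrac12\mathcal D_k+\nu_kl_k\big(\tfrac14\|s_k\|^2-V_k\big)+2\bar\tau\alpha_k\langle Gz_k,s_k-\bar x\rangle-o(\alpha_k). \tag{3.21}$$

Fix $T>0$. We claim that there is $c_T>0$ such that $V_{k+1}\ge V_k+c_T\alpha_k$ whenever $k$ is large and $V_k\le T\alpha_k$. If not, there is a subsequence on which $V_k\le T\alpha_k$ and $\limsup(V_{k+1}-V_k)/\alpha_k\le0$. Along it, (3.21) gives $\mathcal D_k\to0$ and $l_k\|s_k\|^2\to0$. By (3.7) and (3.13), it follows that $r_k\to0$ and $l_k\to0$. By (S) we may assume that $s_k,z_k\to s\in\Gamma$, and $V_k\le T\alpha_k$ forces $\|s-\bar x\|\ge\|\bar x\|$. Then (3.21) and (3.1) give
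$$\liminf(V_{k+1}-V_k)/\alpha_k\ge2\bar\tau\beta\|\bar x\|^2>0,$$
a contradiction. This proves the claim.

Since $\sum\alpha_k=\infty$, the claim shows that $V_k>T\alpha_k$ infinitely often. At such an index, (3.21) gives $V_{k+1}\ge(T/2-M)\alpha_k$, with $M$ independent of $T$. At all other large indices $V_k$ increases. As $\alpha_k$ is non-increasing, $\liminf V_k/\alpha_k\ge T/2-M$ for every $T>2M$. Hence $V_k/\alpha_k\to\infty$.

**Case 2.** For $r_k>0$ put $\hat\xi_k=\xi_k/r_k$ and
$$J_k=\frac{\bar\tau\alpha_k}{B\omega m_k}\langle G0,i\hat\xi_k\rangle,\qquad W_k=r_k+\frac\varepsilon2\Big\langle s_k,\frac{\bar x}{\|\bar x\|}\Big\rangle+J_k.$$
Since $m_k\ge h^3$, we have $J_k=O(h^5K\alpha_k)$. Call $k$ *trapped* if $r_k>0$, $r_k\ge\varepsilon\|s_k\|$ and $W_k\ge K\alpha_k$. An index satisfying (3.18) is trapped. It remains to prove that $k+1$ is trapped whenever $k$ is large and trapped.

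A trapped index has $r_k\ge K\alpha_k/2$, so (3.19) and (3.20) apply. If $r_k\ge3K\alpha_k$, then $W_{k+1}\ge\frac12r_{k+1}-|J_{k+1}|\ge K\alpha_{k+1}$.

Suppose instead that $r_k<3K\alpha_k$. Then $\|p_k\|\le M\alpha_k$ and $\omega^2r_k\le3\alpha_k/h$. We estimate the increments of the three terms of $W_k$.

First, take the inner product of (3.10) with $e^{-i\phi_k}\hat\xi_k$. This gives
$$r_{k+1}-r_k\ge-\bar\tau\alpha_k\langle G0,\hat\xi_k\rangle-O(h\alpha_k).$$
Second, (3.10), (3.11) and (3.20) give $\hat\xi_{k+1}=(1-iB\omega m_k)\hat\xi_k+O(\omega^2)$ and $m_{k+1}=m_k+O(\omega^2)$. Since $\omega/h^6=h$ and $\alpha_{k+1}/\alpha_k\to1$,
$$J_{k+1}-J_k=\bar\tau\alpha_k\langle G0,\hat\xi_k\rangle+O(h\alpha_k).$$
Third, (3.4) gives $\langle N_k,\bar x\rangle\le\|y_k\|^2=o(\alpha_k)$. By (3.8), and by (3.1) with $q=0$,
$$\langle s_{k+1}-s_k,\bar x\rangle\ge(\bar\tau\beta\|\bar x\|^2-o(1))\alpha_k.$$
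The terms containing $\hat\xi_k$ cancel, and we obtain
$$W_{k+1}-W_k\ge\big(\tfrac12\varepsilon\bar\tau\beta\|\bar x\|-O(h)\big)\alpha_k>0.$$
Thus $k+1$ is trapped. $\square$

**Lemma 3.10.** *For each $x_0$, the set of $x_1$ for which $x_k\to\bar x$ has Hausdorff dimension at most $n-2$.*

*Proof.* Let $\Delta_k$ be the difference of two runs with the same $x_0$. We first show by induction that
$$\|\Delta_k\|\ge\frac{2\vartheta}{1+\vartheta}\|\Delta_{k-1}\|\qquad(k\ge1). \tag{3.22}$$
This holds for $k=1$ because $\Delta_0=0$. If it holds for $k$, the two points $u_k$ are at distance at least $(\frac{1+\vartheta}2-\sigma_k)\|\Delta_k\|$. By (3.5), the map $u_k\mapsto x_{k+1}-u_k$ is $(\tau L\alpha_k+O(\omega))$-Lipschitz. So (B4) gives
$$\|\Delta_{k+1}\|\ge\Big(\frac{1+\vartheta}2-\frac{(1-\vartheta)^2}4-O(\omega)\Big)\|\Delta_k\|\ge\frac{2\vartheta}{1+\vartheta}\|\Delta_k\|.$$

Let $X_j$ be the set of $x_1$ whose run converges to $\bar x$ and has $m(u_k)=m(y_k)=1$ for all $k\ge j$. Since $m=1$ near $\bar x$, the increasing sets $X_j$ exhaust the set in question. Take $j$ large in terms of $h$ and the parameter sequences. For any two runs from $X_j$ and $k\ge j$, Lemma 3.4, (3.5) and (3.22) give
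$$\Delta_{k+1}=(SP+Q)\big((1+\vartheta)\Delta_k-\vartheta\Delta_{k-1}\big)+O(h^2\omega^2\|\Delta_k\|),$$
where $S=1-i\tau(1+\kappa)\omega(1-i\omega)$.

The equation $\zeta^2=S((1+\vartheta)\zeta-\vartheta)$ has roots $\zeta_1=e^w$, with $w=O(\omega)$, and $\zeta_2=\vartheta+O(\omega)$. Taking logarithms gives
$$\log S=(1-\vartheta)w+\tfrac12\vartheta(1+\vartheta)w^2+O(\omega^3),$$
so $w=-iB\omega+AB\omega^2+O(\omega^3)$.

Put $Y_k=P\Delta_k-\zeta_2P\Delta_{k-1}$ and $Z_k=Q(\Delta_k-\vartheta\Delta_{k-1})$. By (3.22), $\|Y_k+Z_k\|\ge(\frac{1-\vartheta}2-O(\omega))\|\Delta_k\|$. Therefore
$$|Y_{k+1}-\zeta_1Y_k|+\|Z_{k+1}-Z_k\|=O(h^2\omega^2)(|Y_k|+\|Z_k\|).$$
If $|Y_j|>\|Z_j\|$, this inequality persists for all $k\ge j$ and $|Y_k|$ grows geometrically. That contradicts $\Delta_k\to0$.

Hence $|Y_j|\le\|Z_j\|$, and (3.22) gives $\|\Delta_1\|\le M_j\|Z_j\|$, with $M_j$ independent of the two runs. The map $x_1\mapsto Q(x_j-\vartheta x_{j-1})$ on $X_j$ thus has a Lipschitz inverse. So $X_j$ is a Lipschitz image of a subset of $E$, and $\dim E=n-2$. $\square$

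**Theorem 3.11.** *Let $\Gamma\subset\mathbb R^n$ be closed and convex with $\dim\Gamma\le n-2$, and let $x^*\in\Gamma$. Fix $\tau,\mu,\lambda_1,\{\psi_k\}$ and $\vartheta\in(\vartheta^*,1)$. Say that a pair $(f_1,f_2)$ is attracted to $x^*$ if the following holds for Algorithm 1.1 with $C=\mathbb R^n$, for all $\gamma,\{\alpha_k\},\{\sigma_k\},\{\vartheta_k\}$ satisfying Conditions B and every $x_0$:*

> *every run converges, to $x^*$ or to $\bar x$, and the limit is $x^*$ for all $x_1$ outside a set of Hausdorff dimension at most $n-2$.*

1. *If $\Gamma$ is compact, there is a pseudomonotone $f_2$, satisfying Conditions A and with solution set $\Gamma$, such that $(f_1,f_2)$ is attracted to $x^*$ for every $f_1$ that satisfies Conditions A and has $\bar x\ne x^*$.*
2. *For arbitrary $\Gamma$ as above, let $f_1$ satisfy Conditions A and (1.3), with $\bar x\ne x^*$. Then there is a pseudomonotone $f_2$, satisfying Conditions A and with solution set $\Gamma$, such that $(f_1,f_2)$ is attracted to $x^*$.*

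*Proof.* Use Case 1 of Construction 3.3 for (i) and Case 2 for (ii). By our conventions, the choice of $h$ does not depend on $\gamma$, on the sequences in Conditions B, or on the starting points. In Case 1 it does not depend on $f_1$ either. Lemma 3.5 shows that $f_2$ is admissible. Lemmas 3.8 and 3.9 show that each run converges to $x^*$ or to $\bar x$. Lemma 3.10 bounds the exceptional set. $\square$

Theorems 3.2 and 3.11 together give the characterization of false limits.

**Corollary 3.12.** *Let $\Gamma\subset\mathbb R^n$ be nonempty, closed and convex with $\dim\Gamma\le n-2$. Let $f_1$ and the parameters satisfy Conditions A and B. For $x^*\ne\bar x$, the following are equivalent:*

- *$x^*$ is the limit of some run, for some lower level that satisfies Conditions A and has solution set $\Gamma$;*
- *for some such lower level, $x_k\to x^*$ for every $x_0$ and almost every $x_1$;*
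- *$\vartheta>\vartheta^*$, $x^*\in\Gamma$, and (1.3) holds.*

**Remark 3.13.** For $\tau\le1/2$ and $\mu<1$ we have $\vartheta^*>1/3$. For $\tau=1/2$, $\vartheta^*\to1/3$ as $\mu\to1$. Hence no larger constant can replace $1/3$ in [4, Theorem 3.6], even if the conclusion is required only for convergent runs from generic starting points.

If $\tau=1/2$ and $\vartheta>1/2$, we may take $\kappa=0$ in Construction 3.3. The lower level is then a variational inequality with a Lipschitz pseudomonotone operator.

## 4. EXAMPLES

The examples below are applications of the theorems and involve no simulation. Let $H=\mathbb R^3$, $e=(0,0,1)$ and $f_1(x,y)=\langle x-e,y-x\rangle$. Then (1.1) asks for the point of $\Gamma$ nearest to $e$. Take
$$\tau=\tfrac12,\quad\mu=0.9,\quad\gamma=\tfrac15,\quad\lambda_1=1,\quad\psi_k=0,\quad\alpha_k=\tfrac1{k+1},\quad\sigma_k=\tfrac{2^{-k}}{10},\quad\vartheta_k=0.35.$$
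Conditions B hold, and $\vartheta^*\approx0.3476<0.35$.

**Example 4.1.** Let $\Gamma=[0,e]$ and $x^*=0$. Then $\bar x=e$, and $x^*$ is the worst point of $\Gamma$ for the upper level. For the bifunction of Theorem 3.11(i), almost every run converges to this worst point. Every such run meets the stopping test $\|x_{k+1}-x_k\|\le\epsilon$ used in [4], however small $\epsilon>0$ is.

**Example 4.2.** Let $\Gamma=\{te:t\ge0\}$. Condition (1.3) at $te$ reads $t\ge1$. The possible false limits are therefore exactly the points $te$ with $t>1$. If $\Gamma$ is the whole line $\mathbb Re$, then (1.3) forces $t=1$, and no false limit exists.

## 5. CONCLUSION

Above the threshold $\vartheta^*$, convergence of Algorithm 1.1 does not show that the bilevel problem has been solved. In $\mathbb R^n$, for solution sets of codimension at least two and under Conditions A and B, the only part of upper-level optimality that is guaranteed is the recession condition (1.3). For compact solution sets this condition is vacuous, and one lower level can impose a prescribed limit against every upper level.

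We have not treated solution sets of codimension one, or lower levels that are monotone rather than pseudomonotone. For $1/3\le\vartheta\le\vartheta^*$ we proved that limits are correct, but did not address whether they exist.
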